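\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{fullpage}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Dc{{\mathcal D}}
\def\Nc{{\mathcal N}}
\def\Rc{{\mathcal R}}
\def\Wc{{\mathcal W}}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\def\Ws{\Wc_p^{(\sigma)}}
\DeclareMathOperator{\cut}{cut}

\title{Exact convergence exponents for Gaussian-smoothed Wasserstein distances on singular supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the exponent of convergence of the empirical measure in the Gaussian-smoothed $p$-Wasserstein distance, for every $p\geq1$ and uniformly in the noise level $\sigma\in(0,1]$, for compactly supported or polynomially decaying measures spread over a possibly singular set $K\subset\R^d$. We prove an upper and a lower bound for every linearly connected Ahlfors regular $K$. The two exponents agree for Euclidean spaces, the Sierpi\'nski gasket and carpet, and their unbounded versions. The answer is not a function of the dimension and the tail index: it is a Legendre transform involving a continuum of nonlinear walk dimensions of $K$. In an explicit planar example, the exponent at a fixed noise level is the root of a transcendental equation. The lower bound holds for all estimators, so the formula also gives the minimax exponent.
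\end{abstract}

\section{Introduction}

\emph{Background and motivation.} Let $X_1,X_2,\ldots$ be independent random vectors in $\R^d$ with law $\mu$, and let $\mu_N=\frac1N\sum_{k\leq N}\delta_{X_k}$. For $p\geq1$, write $\Wc_p^p(\mu,\nu)$ for the least value of $\int|x-y|^p\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. Three features of $\mu$ slow down the convergence of $\E[\Wc_p^p(\mu_N,\mu)]$. A tail of index $q$ produces a term $N^{-(q-p)/q}$, and a support of dimension $Q$ produces a term $N^{-p/Q}$, see \cite{DSS,FG15,WB}. The third feature is how well the support is connected. Two atoms give the rate $N^{-1/2}$, whereas the uniform law on an interval gives $N^{-p/2}$; see \cite{BL} for the one-dimensional theory.

\vspace{2mm}

\noindent\emph{Gaussian smoothing.} Let $\Nc_\sigma$ be the law of $\sigma Z$, with $Z$ a standard Gaussian vector, and put
\[
\Ws(\mu,\nu) \ = \ \Wc_p(\mu*\Nc_\sigma,\nu*\Nc_\sigma).
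\]
If $\mu$ has compact support and $\sigma$ is fixed, all three obstructions disappear and the mean cost $\E[\Ws(\mu_N,\mu)^p]$ has order $N^{-p/2}$, see \cite{GGNP,NGK,GKNR}. This is no longer so when $\sigma\to0$, or when heavy tails send the sample to distances much larger than $\sigma$. We ask how much of the benefit of smoothing survives in these two situations.

\vspace{2mm}

\noindent\emph{Existing literature on smoothed rates.} Our starting point is the work of Cosso, Martini and Perelli \cite{CMP}. Under a moment of order $q>p$, they prove that the exponent of the mean cost is at least $\min\{\frac12,\frac{q-p}{q+d}\}$. They also construct an atomic measure with all moments whose exponent is $\frac12$, and they obtain classical rates by letting $\sigma\to0$. Two-sample results under moment conditions appear in \cite{YZ}. For $p=2$ and $d=1$, Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} find the worst exponent among sub-Gaussian laws, which ranges between $\frac12$ and $1$. The lower bounds of \cite{CMP,BJPR} come from gaps in the support. These works do not identify the rate when the support is connected but singular.

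\vspace{2mm}

\noindent\emph{Main contribution and methodology.} Let $\mu$ have a density comparable to $(1+|x|)^{-Q-q}$ with respect to the Hausdorff measure on a $Q$-dimensional set $K$. We describe the connectivity of $K$ by a function $\Lambda(t)$, $t>1$, which we call its \emph{resistance profile}. For $K=\R^d$ it is $\Lambda(t)=t$. For the usual fractals it is $\Lambda(t)=(t-1)\,d_w(\frac t{t-1})$, where $d_w(s)$ is the $s$-walk dimension. Put $\kappa(t)=(\Lambda(t)-p)^+$ and $\kappa(1)=0$. Theorems \ref{T:Upper} and \ref{T:Lower} give, uniformly in $\sigma\in(0,1]$,
\begin{equation}\label{Main}
\E\big[\Ws(\mu_N,\mu)^p\big] \ = \ N^{o(1)}\,\sup_{R,\ell}\ \inf_{1\leq t\leq p}\ \frac{\ell^p}{R^q}\,\Big(\frac{\ell}{\sigma}\Big)^{\kappa(t)}\Big(\frac{N\ell^Q}{R^{Q+q}}\Big)^{-t/2}.
\end{equation}
Here $R\geq1$ is a distance from the origin ($R=1$ if $K$ is compact) and $\ell\in[\sigma,R]$ is a length scale. The last bracket, the number of sample points in a ball of radius $\ell$ at distance $R$, is required to be at least one.

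For unbounded $K$ and fixed $\sigma$, the mean cost is therefore $N^{-\alpha+o(1)}$ with
\begin{equation}\label{Fixed}
\alpha \ = \ \max_{1\leq t\leq p}\ \min\bigg\{\frac t2,\ \frac{q}{q+Q},\ \frac{q-p-\widehat\kappa(t)}{q}\bigg\},
\end{equation}
where $\widehat\kappa$ is the convex envelope of $\kappa$. On $\R^d$ this equals $\min\{\frac p2,\frac q{q+d},\frac{q-p}q\}$. For the planar set of Corollary \ref{C:Loop}, with $p=2$ and $q\geq11$, it is the root of
\[
5^{\,q+1-(q+2)\alpha} \ = \ 2\cdot4^\alpha+3.
\]

The two standard methods correspond to the ends of the interval $1\leq t\leq p$. Dyadic partitioning \cite{DSS,FG15} gives $t=1$, and linearization in a negative Sobolev norm \cite{AST,Peyre,NGK} gives $t=p$. In general neither is sharp. We obtain the intermediate bounds by iterating a Poincar\'e inequality on the truncated oscillations of a Kantorovich potential.

Two limitations should be kept in mind. We determine exponents, and not the factor $N^{o(1)}$. Moreover, a general set has an upper and a lower profile, which govern the upper and the lower bound respectively. Both bounds always hold, but \eqref{Main} requires the profiles to agree, as they do in the examples of Section \ref{S:Explicit}.

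\vspace{2mm}

\noindent\emph{Optimality of the rates.} The main difficulty is the lower bound, which must exclude all values of $t$ at once, as well as transport plans that use different values in different places. The argument of \cite{CMP} measures the mass leaving one ball. We instead follow the minimal cuts of a coupling through all scales, and in each ball we choose $t$ according to the mass that crosses the cut. The idea of stabilizing this choice by a strongly convex perturbation comes from the analysis of follow-the-leader rules \cite{CBL}, and the outcome has the form of Hopf's formula for Hamilton--Jacobi equations \cite{BE}. The estimate is deterministic, and it also shows that no estimator improves the exponent, even when $K$ is known.

\vspace{2mm}

\noindent\emph{Passage to the Wasserstein distance.} Since \eqref{Main} is uniform in $\sigma$, it describes the whole transition from the smoothed distance to the classical one. For compact $K$ with $Q\leq2$ and $\sigma=N^{-\gamma}$, the exponent is $\max_{1\leq t\leq p}\{\frac t2-\gamma\kappa(t)\}$. It can be a strictly convex function of $\gamma$ on an interval, so the transition need not consist of finitely many power-law regimes.

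\vspace{2mm}

\noindent\emph{Organization.} Section \ref{S:Smooth} defines the profiles and proves the two bounds. Section \ref{S:Explicit} identifies the profiles in examples and computes the exponents for fixed and for vanishing noise.

\section{Gaussian-smoothed Wasserstein distance}\label{S:Smooth}

We fix $q>p\geq1$, $Q>0$, and a closed set $K\subset\R^d$ containing $0$. Either $K$ is unbounded and $D:=\infty$, or $K$ has diameter less than one and $D:=1$. Balls $B(x,r)$ are open Euclidean balls of finite radius. We let $m$ be the $Q$-dimensional Hausdorff measure on $K$, and $f_B$ the $m$-average of $f$ over a ball $B$. We assume that $K$ is Ahlfors regular and linearly connected:
\begin{enumerate}[(K1)]
\item $m(B(x,r))\asymp r^Q$ for $x\in K$ and $0<r\leq D$;
\item any $x,y\in K$ lie in a connected subset of $K$ of diameter $\lesssim|x-y|$.
\end{enumerate}
The probability measure $\mu$ is absolutely continuous with respect to $m$ and satisfies
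\begin{equation}\label{Density}
M^{-1} \ \leq \ (1+|x|)^{Q+q}\,\frac{d\mu}{dm}(x) \ \leq \ M.
\end{equation}
The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $K,p,q,M$ and on fixed parameters such as $\eps$. They do not depend on $N$ or $\sigma$. Dependence on the scale ratio $L$ used below is always indicated by a subscript. In a factor $N^{\pm C\eps}$, the constant $C$ depends only on $p$ and $Q$.

For a bounded Borel function $f$ on $K$, define
\begin{align*}
\omega(f;x,\ell) \ &= \ \frac1{m(B(x,\ell))^2}\int_{B(x,\ell)}\int_{B(x,\ell)}|f(y)-f(z)|\,m(dz)\,m(dy),\\
E_s(f;r,U) \ &= \ r^{-Q}\int_U\int_{B(y,r)}|f(y)-f(z)|^s\,m(dz)\,m(dy).
\end{align*}
Given $t>1$ and $a>0$, put $s=t/(t-1)$ and consider the following two conditions. Each is required for all $x\in K$ and $0<r\leq\ell\leq D$, with uniform constants.
\begin{itemize}
\item[$(P_{t,a})$] For a fixed $A\geq2$ and all $f$,
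\[
\omega(f;x,\ell) \ \lesssim \ (\ell/r)^{a/t}\big(\ell^{-Q}E_s(f;r,B(x,A\ell))\big)^{1/s}.
\]
\item[$(C_{t,a})$] There is a Borel function $\psi$ on $K$ with $\one_{B(x,\ell)}\leq\psi\leq\one_{B(x,2\ell)}$ and
\[
\big(\ell^{-Q}E_s(\psi;r,K)\big)^{1/s} \ \lesssim \ (r/\ell)^{a/t}.
\]
\end{itemize}
The \emph{upper and lower resistance profiles} of $K$ are
\[
\overline\Lambda(t) \ = \ \inf\{a\colon(P_{t,a})\text{ holds}\},\qquad \underline\Lambda(t) \ = \ \sup\{a\colon(C_{t,a})\text{ holds}\}.
\]
They are growth exponents of Poincar\'e constants and conductances of the kind studied by Kusuoka and Zhou \cite{KZ} and Kigami \cite{Kigami}.

\begin{Lemma}\label{L:Profile}
We have $t\leq\underline\Lambda(t)\leq\overline\Lambda(t)\leq Qt$. The ratio $\underline\Lambda(t)/t$ is non-decreasing and $\underline\Lambda(t)/(t-1)$ is non-increasing. In particular, $\underline\Lambda$ is continuous and strictly increasing.
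\end{Lemma}
\begin{proof}
A Lipschitz cutoff gives $(C_{t,t})$. Suppose that $(C_{t,a})$ and $(P_{t,a'})$ hold. The cutoffs of a fixed small ball around $0$ satisfy $\omega(\psi;0,1)\gtrsim1$. Hence $1\lesssim r^{(a-a')/t}$ for all small $r$, and $a\leq a'$.

Next, cover $K$ by the balls $B_i$ of radius $r/10$ centered at a maximal $r/10$-separated subset. By (K2), any two of them that meet $K\cap B(x,\ell)$ are joined, inside $B(x,A\ell)$, by a chain of distinct balls in which consecutive ones intersect. Thus
\[
\omega(f;x,\ell) \ \lesssim \sum_{B_i\subset B(x,A\ell)}r^{-Q}E_1(f;r,B_i) \ \lesssim \ (\ell/r)^Q\,\ell^{-Q}E_1(f;r,B(x,A\ell)),
\]
and H\"older's inequality gives $(P_{t,Qt})$.

Finally, let $t_1<t_2$, so that $s_1>s_2$. By H\"older's inequality, $(C_{t_1,a})$ implies $(C_{t_2,at_2/t_1})$. Since $0\leq\psi\leq1$, we have $E_{s_1}(\psi;r,K)\leq E_{s_2}(\psi;r,K)$, so $(C_{t_2,a})$ implies $(C_{t_1,a(t_1-1)/(t_2-1)})$.
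\end{proof}

\noindent Let $\Lambda$ be either profile. Put $\kappa(1)=0$ and $\kappa(t)=(\Lambda(t)-p)^+$ for $1<t\leq p$, and define
\[
\Phi(\delta,u) \ = \ \inf_{1\leq t\leq p}\delta^t u^{\kappa(t)},\qquad 0\leq\delta\leq1\leq u.
\]
This function is non-decreasing in both variables. Since $0\leq\kappa\leq Qp$,
\begin{equation}\label{PhiProp}
\delta^p\leq\Phi(\delta,u)\leq\delta,\qquad \Phi(\lambda\delta,\lambda' u)\leq\lambda^p(\lambda')^{Qp}\,\Phi(\delta,u)\quad\text{for }\lambda,\lambda'\geq1,\ \lambda\delta\leq1.
\end{equation}
The value of $\Phi$ does not change if $\kappa$ is replaced by the supremum $\widehat\kappa$ of its affine minorants. We call a pair $(R,\ell)$ \emph{admissible} if
\[
1\leq R\leq D,\qquad \sigma\leq\ell\leq R,\qquad n=n(R,\ell):=N\ell^QR^{-Q-q}\geq1.
\]
Such a pair satisfies $N^{-1/Q}\leq\ell\leq R\leq N^{1/q}$ and $n\leq N$. Our rate is
\[
\Rc(N,\sigma) \ = \sup_{(R,\ell)\text{ admissible}}F(R,\ell),\qquad F(R,\ell) \ = \ R^{-q}\ell^p\,\Phi\big(n^{-1/2},\ell/\sigma\big).
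\]
By \eqref{PhiProp}, $N^{-p/2}\leq\Rc\leq1$. A bar above or below $\kappa,\Phi,\Rc$ indicates which profile is used.

We write $\mu^\sigma=\mu*\Nc_\sigma$. The distance $\Ws$ is non-increasing in $\sigma$, and (see \cite[Lemma 2.1]{CMP})
\begin{equation}\label{Compare}
\Ws \ \leq \ \Wc_p \ \leq \ \Ws+C\sigma.
\end{equation}
The next lemma deals with scales below $\sigma$. It is the usual linearization argument, as in \cite{NGK}.

\begin{Lemma}\label{L:Gauss}
Let $\lambda,\lambda'$ be probability measures on a ball of radius $A\sigma$, and let $\lambda_n$ be the empirical measure of $n$ independent points with law $\lambda$. With constants depending only on $A,p,d$,
\[
\Ws(\lambda',\lambda) \ \lesssim \ \sigma\|\lambda'-\lambda\|_{\mathrm{TV}},\qquad \E\big[\Ws(\lambda_n,\lambda)^p\big] \ \lesssim \ \sigma^pn^{-p/2}.
\]
\end{Lemma}
\begin{proof}
We may assume that $p\geq2$, $\sigma=1$, and the ball is $B(0,A)$. Let $\varphi$ be the density of $\Nc_1$ and $G_x(z)=x\int_0^1\varphi(z-\tau x)\,d\tau$. Then $\varphi(z-x)-\varphi(z)=-\operatorname{div}G_x(z)$, and $|G_x(z)|\leq Ae^{A|z|}\varphi(z)$ for $|x|\leq A$. The linear interpolation between $\lambda*\Nc_1$ and $\lambda'*\Nc_1$ has density at least $e^{-A^2/2-A|z|}\varphi(z)$, and it solves the continuity equation with flux $G=\int G_x\,(\lambda'-\lambda)(dx)$. The Benamou--Brenier bound \cite[Theorem 8.3.1]{AGS} gives
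\[
\Wc_p^{(1)}(\lambda',\lambda)^p \ \lesssim \ \int_{\R^d}|G(z)|^p\,e^{(p-1)A|z|}\varphi(z)^{1-p}\,dz.
\]
This proves the first claim. If $\lambda'=\lambda_n$, the Marcinkiewicz--Zygmund inequality gives $\E|G(z)|^p\lesssim n^{-p/2}e^{pA|z|}\varphi(z)^p$, which proves the second.
\end{proof}

\noindent For scales above $\sigma$, we estimate the oscillation of a dual potential.

\begin{Lemma}\label{L:Osc}
Let $0<\sigma\leq1$. Let $f$ and $H\geq0$ be bounded Borel functions on $K$ such that
\begin{equation}\label{Dual}
\int f\,d(\lambda'-\lambda) \ \leq \ \Ws(\lambda',\lambda)^p+\int H\,d\lambda
\end{equation}
for all finitely supported probability measures $\lambda,\lambda'$ on $K$. Put $h(x,r)=r^{-Q}\int_{B(x,r)}H\,dm$. For every $\eps>0$ there is $A$ such that, for $x\in K$, $\sigma\leq\ell\leq D$ and $0<\delta\leq1$,
\[
\delta\,\omega(f;x,\ell) \ \lesssim \ \Big(\frac{\ell}{\sigma\delta}\Big)^{3\eps}\ell^p\,\overline\Phi(\delta,\ell/\sigma)+h(x,A\ell).
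\]
Neither $A$ nor the implied constant depends on $f$ or $H$.
\end{Lemma}
\begin{proof}
Write $\omega(x,r)=\omega(f;x,r)$. Dirac masses in \eqref{Dual} give
\begin{equation}\label{Long}
|f(y)-f(z)| \ \leq \ |y-z|^p+H(y)+H(z).
\end{equation}
Hence $\omega(x,r)\leq(2r)^p+Ch(x,r)$, which is the claim for the term $t=1$ of $\overline\Phi$. With $Y=2^{p+1}$, it also shows that
\begin{equation}\label{Large}
\omega(x,r)>Yr^p\quad\Longrightarrow\quad\omega(x,r)\lesssim h(x,r).
\end{equation}
Now fix $t\in(1,p]$ and $a=p+\overline\kappa(t)+\eps$, so that $(P_{t,a})$ holds with some $A$. Put
\[
v(x,r) \ = \ \min\{r^{-p}\omega(x,r),\,Y\}.
\]
Let $L\geq2$ and write $\ell=L^kr_0$ with $\sigma/L<r_0\leq\sigma$.

\vspace{1mm}

\noindent\emph{The smallest scale.} For $|y-z|<2\sigma$ and $0\leq\eta\leq1$, use \eqref{Dual} with $\lambda=\frac12(\delta_y+\delta_z)$ and $\lambda'=\lambda\pm\frac\eta2(\delta_y-\delta_z)$. By Lemma \ref{L:Gauss}, $\eta|f(y)-f(z)|\leq C\eta^p\sigma^p+H(y)+H(z)$. Averaging gives
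\[
\eta\, r_0^p\,v(x,r_0) \ \leq \ C_L\eta^pr_0^p+Ch(x,r_0).
\]
Choose $\eta=c_Lv(x,r_0)^{1/(p-1)}$ with $c_L$ small. Since $s\geq p/(p-1)$ and $v\leq Y$, we get
\begin{equation}\label{Base}
r_0^p\,v(x,r_0)^s \ \leq \ C_L\,h(x,2Ar_0).
\end{equation}

\noindent\emph{From $r'=r/L$ to $r$.} Let $g(y)=f_{B(y,r'/2)}$. Then $|g(y)-g(z)|\lesssim\omega(y,r')$ for $|y-z|<r'/2$. By Fubini's theorem, $\int_{B(x,r)}|f-g|\,dm\lesssim\int_{B(x,2r)}\omega(y,r')\,m(dy)$. Applying $(P_{t,a})$ to $g$, we obtain
\[
\omega(x,r)^s \ \lesssim \ L^{a(s-1)}\,r^{-Q}\int_{B(x,Ar)}\omega(y,r')^s\,m(dy).
\]
If $\omega(y,r')\leq Y(r')^p$ for every $y\in K\cap B(x,Ar)$, it follows that
\[
r^pv(x,r)^s \ \lesssim \ L^{(a-p)(s-1)}\,r^{-Q}\int_{B(x,Ar)}(r')^p\,v(y,r')^s\,m(dy).
\]
Otherwise \eqref{Large} gives $(r')^p\lesssim h(y,r')$ for one such $y$, and then $r^pv(x,r)^s\leq C_Lh(x,2Ar)$. By Fubini's theorem again, $r^{-Q}\int_{B(x,Ar)}h(y,2Ar')\,m(dy)\lesssim h(x,2Ar)$. Induction from \eqref{Base} now yields
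\[
\ell^pv(x,\ell)^s \ \leq \ C_L\big(CL^{(a-p)(s-1)}\big)^k\,h(x,2A\ell).
\]

\noindent\emph{Conclusion.} Fix $L$ with $C\leq L^{\eps(s-1)}$ and put $T=(\ell/\sigma)^{\overline\kappa(t)+2\eps}$. Then $\ell^pv(x,\ell)^s\lesssim T^{s-1}h(x,2A\ell)$. Young's inequality $\delta v\leq\delta^tT+v^sT^{1-s}$ and \eqref{Large} give
\[
\delta\,\omega(x,\ell) \ \lesssim \ \ell^p\delta^t(\ell/\sigma)^{\overline\kappa(t)+2\eps}+h(x,2A\ell).
\]
Split $(1,p]$ into finitely many intervals of length at most $\eps$. In each, use this estimate at one point where $\overline\kappa$ is within $\eps$ of its infimum over that interval. This proves the lemma.
\end{proof}

\begin{Theorem}\label{T:Upper}
Assume \textup{(K1)}, \textup{(K2)} and \eqref{Density}. For every $\eps>0$ there is a constant $C$, depending only on $K,p,q,M,\eps$, such that
\[
\E\big[\Ws(\mu_N,\mu)^p\big] \ \leq \ C\,N^{\eps}\,\overline\Rc(N,\sigma),\qquad\text{for all }N\geq1,\ 0<\sigma\leq1.
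\]
\end{Theorem}
\begin{Remark}[On the function $\Phi$]
A ball of radius $\ell$ containing about $n$ sample points has a relative excess of mass $\delta\approx n^{-1/2}$. The quantity $\ell^p\Phi(\delta,\ell/\sigma)$ is the cost of removing this excess, per unit mass of the ball. Moving it in one jump costs $\ell^p\delta$. It can be cheaper to displace many particles by a short distance, and the profile measures how far the bottlenecks of $K$ allow this.
\end{Remark}
\begin{proof}[Proof of Theorem \ref{T:Upper}]
It suffices to obtain the factor $N^{C\eps}$, for $\eps<1/8$ and $N$ large. Put
\[
\sigma_N \ = \ N^{-1/2-1/Q},\qquad\Theta \ = \ N^\eps.
\]
The rate $\overline\Rc$ is non-increasing in $\sigma$, and the pair $(1,N^{-1/Q})$ shows that $\overline\Rc(N,\sigma_N)\geq\sigma_N^p$. By \eqref{Compare}, we may therefore assume $\sigma\geq\sigma_N$.

\vspace{2mm}

\noindent\textsc{Step I.} \emph{A tree of cells.} By \cite[Theorem 2.2]{HK}, there are $b>1$ and nested Borel partitions $\Dc_k$ of $K$, $k\in\Z$, such that each cube $V\in\Dc_k$ satisfies $K\cap B(x_V,cb^k)\subset V\subset B(x_V,Cb^k)$ for some $x_V\in K$. Let $T_0=K$. For $i\geq1$, let $T_i$ be the union of the cubes of $\Dc_i$ that do not meet $B(0,b^i)$. Then $T_i\setminus T_{i+1}$ is a union of boundedly many cubes of $\Dc_i$, on which $1+|x|\asymp b^i$.

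If $K$ is bounded, put $i_*=1$ and discard the empty set $T_1$. Otherwise, let $i_*$ be the largest integer with $Nb^{-qi_*}\geq\Theta^4$, and note that
\[
\mu(T_i) \ \asymp \ b^{-qi},\qquad\int_{T_i}|x|^p\,\mu(dx) \ \lesssim \ b^{(p-q)i}.
\]
We build a finite tree with root $T_0$. For $i<i_*$, the children of $T_i$ are $T_{i+1}$ and the cubes of $\Dc_i$ in $T_i\setminus T_{i+1}$. We say that $T_i$ has type $(b^i,b^i)$, and that a cube of $\Dc_k$ in $T_i\setminus T_{i+1}$ has type $(R,\ell)=(b^i,b^k)$. Each cube is split into its subcubes of the next generation as long as their type satisfies $\ell\geq\sigma$ and $n(R,\ell)\geq\Theta^4$.

All types that occur are admissible, and there are $O(\log^2N)$ of them. There are $O((R/\ell)^Q)$ nodes $V$ of type $(R,\ell)$, and each has $N\mu(V)\asymp n(R,\ell)\geq\Theta^4$. Writing $\mu_V=\mu(\,\cdot\,|V)$, define
\[
\nu \ = \sum_{V\text{ leaf}}\mu_N(V)\,\mu_V.
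\]

\noindent\textsc{Step II.} \emph{From $\mu_N$ to $\nu$.} By convexity of the transport cost,
\[
\Ws(\mu_N,\nu)^p \ \leq \sum_{V\text{ leaf}}\mu_N(V)\,\Ws\big(\mu_N(\,\cdot\,|V),\mu_V\big)^p.
\]
Consider a leaf cube with $\ell<b\sigma$ and condition on $N_V=N\mu_N(V)$. By Lemma \ref{L:Gauss} and the binomial tail bound, its expected contribution is at most
\[
C\sigma^pN^{-1}\,\E\big[N_V^{1-p/2}\one_{\{N_V\geq1\}}\big] \ \lesssim \ \mu(V)\,\ell^pn^{-p/2}.
\]
Every other leaf, including $T_{i_*}$, has $n\lesssim\Theta^4$. The product coupling bounds its expected contribution by $C\mu(V)\ell^p\lesssim\Theta^{2p}\mu(V)\ell^pn^{-p/2}$. The leaves of one type have total mass $O(R^{-q})$, and $\Phi(\delta,u)\geq\delta^p$. Hence $\E[\Ws(\mu_N,\nu)^p]\lesssim N^{C\eps}\overline\Rc$.

\vspace{2mm}

\noindent\textsc{Step III.} \emph{From $\nu$ to $\mu$.} Let $\zeta=\mu_N-\mu$. By Chernoff's bound, outside an event of probability at most $CN^2e^{-c\Theta^2}$ we have
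\begin{equation}\label{Good}
|\zeta(V)| \ \leq \ \Theta\,n^{-1/2}\mu(V)\qquad\text{for every node }V.
\end{equation}
We always have $\Wc_p^p(\nu,\mu)\lesssim b^{pi_*}\lesssim N$, so the exceptional event is negligible.

Assume \eqref{Good}. By Kantorovich duality \cite[Theorem 5.10]{Villani}, $\Ws(\nu,\mu)^p$ is the supremum of $\int\phi\,d\nu^\sigma-\int\phi'\,d\mu^\sigma$ over bounded continuous functions with $\phi(x)-\phi'(y)\leq|x-y|^p$. Let $f$ and $H$ be the convolutions of $\phi$ and $\phi'-\phi$ with $\Nc_\sigma$. Then $H\geq0$ and \eqref{Dual} holds, and the quantity to be bounded is $\int f\,d(\nu-\mu)-\int H\,d\mu$.

Put $g_V=\int f\,d\mu_V$ for cubes. Put $g_{T_i}=f_{B(0,b^i)}$ and $x_{T_i}=0$. If $V^+$ denotes the parent of $V$, summation by parts on the tree gives
\begin{equation}\label{Tree}
\int f\,d(\nu-\mu) \ = \sum_{V\neq T_0}\zeta(V)(g_V-g_{V^+})+\zeta(T_{i_*})\Big(\int f\,d\mu_{T_{i_*}}-g_{T_{i_*}}\Big),
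\end{equation}
the last term being absent when $K$ is bounded. For a node of type $(R,\ell)$ we have $|g_V-g_{V^+}|\lesssim\omega(f;x_V,\min\{C\ell,D\})$. Apply Lemma \ref{L:Osc} with $\delta=\Theta^2n^{-1/2}\leq1$. We use \eqref{PhiProp}, \eqref{Good}, and the bound $d\mu/dm\gtrsim R^{-Q-q}$ on $B(0,CR)$ to get
\[
|\zeta(V)(g_V-g_{V^+})| \ \lesssim \ N^{C\eps}\mu(V)\,\ell^p\,\overline\Phi(n^{-1/2},\ell/\sigma)+\Theta^{-1}\int_{B(x_V,C\ell)}H\,d\mu.
\]
The balls $B(x_V,C\ell)$ of one type have bounded overlap. By \eqref{Long} and \eqref{Good}, the last term of \eqref{Tree} is at most $C\Theta^{-1}(b^{(p-q)i_*}+\int H\,d\mu)$, and $b^{(p-q)i_*}\lesssim\Theta^{2p}\overline\Rc$ as in \textsc{Step II}. Altogether,
\[
\int f\,d(\nu-\mu) \ \leq \ CN^{C\eps}\overline\Rc+C\Theta^{-1}(\log N)^2\int H\,d\mu.
\]
For large $N$ the last coefficient is below one, so $\Ws(\nu,\mu)^p\lesssim N^{C\eps}\overline\Rc$. The triangle inequality completes the proof.
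\end{proof}

\noindent We now show that the same formula, evaluated with the lower profile, is a lower bound. It holds for each individual measure and for every sample size.

\begin{Theorem}\label{T:Lower}
Assume \textup{(K1)}, \textup{(K2)} and \eqref{Density}. For every $\eps>0$ there is $c>0$, depending only on $K,p,q,M,\eps$, such that, for all $N\geq1$ and $0<\sigma\leq1$,
\begin{align}
\E\big[\Ws(\mu_N,\mu)^p\big] \ &\geq \ c\,N^{-\eps}\,\underline\Rc(N,\sigma),\label{LowerEmp}\\
\inf_{\widehat\nu}\ \sup_{\mu/2\leq\lambda\leq2\mu}\E_\lambda\big[\Wc_p^p(\widehat\nu,\lambda*\Nc_\sigma)\big] \ &\geq \ c\,N^{-\eps}\,\underline\Rc(N,\sigma).\label{LowerMinimax}
\end{align}
In \eqref{LowerMinimax}, $\lambda$ is a probability measure, and $\widehat\nu$ is any probability measure on $\R^d$ depending measurably on $N$ independent observations with law $\lambda$.
\end{Theorem}

\noindent In the rest of this section $\Lambda,\kappa,\Phi,\Rc$ refer to the lower profile. Let
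\begin{equation}\label{Theta}
\theta \ = \ \max\{t\in[1,p]\colon\kappa(t)=0\}.
\end{equation}
The infimum defining $\Phi$ can be restricted to $[\theta,p]$. By Lemma \ref{L:Profile}, $\Lambda>p$ on $(\theta,\infty)$ and $\Lambda(t)-t$ is non-decreasing. Therefore
\begin{equation}\label{KappaProp}
\kappa(t)\geq t-\theta\quad\text{and}\quad\Lambda(\tau)\geq p+\kappa(t),\qquad\text{for }t\in[\theta,p],\ \tau>t.
\end{equation}

The proof of Theorem \ref{T:Lower} rests on two deterministic lemmas, which share the following setting. Let $z_*\in K$ and $0<\rho\leq r_*\leq D/100$. Let $K_\rho=\{x\colon\operatorname{dist}(x,K)<\rho\}$ and let $\pi$ be a finite measure on $K_\rho\times K_\rho$. For $U\subset\R^d$ write
\[
[U]=\{(x,y)\colon x\in U\text{ or }y\in U\},\qquad\cut(U)=\{(x,y)\colon\one_U(x)\neq\one_U(y)\}.
\]
We consider pairs $(z,r)$ with $z\in K$, $\rho\leq r\leq r_*$ and $B(z,20r)\subset B(z_*,20r_*)$. We assume that, for some $w>0$ and all such pairs,
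\begin{equation}\label{Capacity}
\pi\big([B(z,9r)]\big) \ \leq \ w\,r^Q.
\end{equation}
A Borel set $U$ \emph{surrounds} $(z,r)$ if $K_\rho\cap B(z,2r)\subset U\subset K_\rho\cap B(z,9r)$. The normalized minimal cut and the normalized cost are
\[
j(z,r)=\frac1{wr^Q}\inf_{U\text{ surrounds }(z,r)}\pi(\cut(U)),\qquad e(z,r)=\frac1{wr^{Q+p}}\int_{[B(z,20r)]}|x-y|^p\,d\pi.
\]
By \eqref{Capacity}, $j(z,r)\leq1$.

\begin{Lemma}[Cuts at consecutive scales]\label{L:Step}
Write $j=j(z,r)$ and $e=e(z,r)$. Then $j^p\leq e$. Let moreover $L\geq100$ and $r'=r/L\geq\rho$. Let $(z_i)$ be a maximal $r'$-separated subset of $K\cap B(z,10r)$, and put $j_i=j(z_i,r')$, $e_i=e(z_i,r')$. Then
\begin{equation}\label{StepCost}
\sum_ie_i \ \leq \ C_0L^{Q+p}e,
\end{equation}
where $C_0$ depends only on $d$. If $(C_{t,a})$ holds, then also
\begin{equation}\label{StepCut}
j \ \leq \ C\Big(L^{-Q-a}\sum_ij_i^t\Big)^{1/t}+L^pe.
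\end{equation}
\end{Lemma}
\begin{proof}
Let $\Psi\colon K_\rho\to[0,1]$ equal $1$ on $B(z,2r)$ and vanish outside $B(z,9r)$. Its level sets $\{\Psi>\tau\}$, $0<\tau<1$, surround $(z,r)$. Integration over $\tau$ gives
\begin{equation}\label{Coarea}
wr^Qj \ \leq \ \int|\Psi(x)-\Psi(y)|\,d\pi.
\end{equation}
A $1/r$-Lipschitz choice of $\Psi$, H\"older's inequality and \eqref{Capacity} give $j^p\leq e$. The balls $B(z_i,20r')$ lie in $B(z,20r)$ and have bounded overlap, which proves \eqref{StepCost}.

Let $\psi$ be given by $(C_{t,a})$ for the ball $B(z,3r)$ and the small scale $14r'$. Put $a_i=\psi_{B(z_i,r')}$ and $d_i=\max\{|a_i-a_l|\colon|z_i-z_l|<12r'\}$. By Jensen's inequality and bounded overlap,
\begin{equation}\label{Discrete}
\sum_id_i^s \ \lesssim \ (r')^{-Q}E_s(\psi;14r',K) \ \lesssim \ L^{Q-as/t}.
\end{equation}
Choose any sets $U_i$ surrounding $(z_i,r')$ and let $\Psi=\max_ia_i\one_{U_i}$. Every point of $K_\rho\cap B(z,8r)$ is within $2r'$ of some $z_l$, and so belongs to $U_l$. It follows that $\Psi=1$ on $K_\rho\cap B(z,2r)$. Also $\Psi=0$ outside $B(z,7r)$.

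Suppose that $x,y\in K_\rho$, $|x-y|<r'$ and $\Psi(x)>\Psi(y)$. Pick $i$ with $x\in U_i$ and $\Psi(x)=a_i$. Then $y\notin U_i$. Pick $l$ with $|y-z_l|<2r'$. Then $\Psi(y)\geq a_l$ and $|z_i-z_l|<12r'$, so $\Psi(x)-\Psi(y)\leq d_i$. Consequently, on $K_\rho\times K_\rho$,
\[
|\Psi(x)-\Psi(y)| \ \leq \ \sum_id_i\one_{\cut(U_i)}(x,y)+\frac{|x-y|^p}{(r')^p}\one_{[B(z,7r)]}(x,y).
\]
Insert this in \eqref{Coarea} and optimize over the $U_i$. This gives $j\leq L^{-Q}\sum_id_ij_i+L^pe$. Now \eqref{StepCut} follows from H\"older's inequality and \eqref{Discrete}.
\end{proof}

\begin{Lemma}[Multiscale lower bound]\label{L:Multi}
For every $\eps>0$ there is $c>0$, depending only on $K,p,\eps$, such that
\[
e(z_*,r_*) \ \geq \ c\,(r_*/\rho)^{-\eps}\,\Phi\big(j(z_*,r_*),\,r_*/\rho\big).
\]
\end{Lemma}
\begin{proof}
We prove the bound with $(4+p^2)\eps$ in place of $\eps$, for $\eps<1/2$. Put $\Omega=Q+p+Qp+1$. Fix a finite set $\mathcal T\subset(1,\infty)$ that meets $(t,t+\eps/\Omega]$ for every $t\in[1,p]$. We use \eqref{StepCut} only for the finitely many pairs $(\tau,\Lambda(\tau)-\eps)$ with $\tau\in\mathcal T$, so its constant is uniform. The ratio $L$ will be large in terms of $K,p,\eps$. Write $r_*=L^{k_*}r_0$ with $\rho\leq r_0<L\rho$, and let $r_k=L^kr_0$.

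For $0\leq j\leq1$ define
\[
\kappa_\eps(t) \ = \ \widehat\kappa(t)-\eps(p^2-t^2),\qquad S_k(j) \ = \ \min_{\theta\leq t\leq p}j^tL^{k\kappa_\eps(t)}.
\]
Since $\kappa_\eps\leq\kappa\leq Qp$ and $\kappa(\theta)=0$,
\begin{equation}\label{SProp}
S_0(j)=j^p,\qquad S_k(j)\leq j,\qquad S_k\leq L^{Qp}S_{k-1},\qquad S_k(\lambda j)\geq\lambda S_k(j)\ \text{ for }\lambda\geq1.
\end{equation}
Put $c_0=c_1=\frac12L^{-p-Qp}$, and for $k\geq2$ put
\[
c_k \ = \ L^{-\eta_k}c_{k-1},\qquad\eta_k \ = \ 3\eps+\frac{\Omega^2}{4\eps(k-1)}.
\]
We claim that, for all the pairs $(z,r_k)$ under consideration,
\begin{equation}\label{Claim}
e(z,r_k) \ \geq \ c_k\,S_k\big(j(z,r_k)\big).
\end{equation}
For $k\leq1$ this follows from $j^p\leq e$. Let $k\geq2$ and use the notation of Lemma \ref{L:Step} with $r=r_k$. If $j\leq2L^pe$, then \eqref{Claim} follows from $S_k(j)\leq j$. Assume therefore that $j>2L^pe$. By \eqref{StepCost} and the induction hypothesis, it is enough to show that
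\begin{equation}\label{Bellman}
\sum_iS_{k-1}(j_i) \ \geq \ C_0\,L^{Q+p-\eta_k}\,S_k(j).
\end{equation}
If $j_i>L^\Omega j$ for some $i$, then $S_{k-1}(j_i)\geq L^{Q+p+1}S_k(j)$ by \eqref{SProp}, and \eqref{Bellman} holds once $L\geq C_0$. So we may assume that $j_i\leq L^\Omega j$ for all $i$.

Let $t$ be the minimizer in the definition of $S_{k-1}(j)$. Choose $\tau\in\mathcal T\cap(t,t+\eps/\Omega]$ and let $a=\Lambda(\tau)-\eps$. By \eqref{KappaProp}, $a\geq p+\kappa(t)-\eps\geq1/2$. From \eqref{StepCut} we get $\sum_i(j_i/j)^\tau\geq cL^{Q+a}$. There are $O(L^Q)$ indices, so for large $L$ those with $j_i<j$ contribute at most half of this bound. For the others, $(j_i/j)^t\geq L^{-\eps}(j_i/j)^\tau$. Thus, for large $L$,
\begin{equation}\label{Growth}
\sum_{i\colon j_i\geq j}(j_i/j)^t \ \geq \ C_0\,L^{Q+p+\kappa(t)-3\eps}.
\end{equation}
We next check that $t$ remains almost optimal for each of these $j_i$. The function $g(t')=t'\log_Lj+(k-1)\kappa_\eps(t')$ is strongly convex, and its minimum on $[\theta,p]$ is at $t$. Hence $g(t')\geq g(t)+\eps(k-1)(t'-t)^2$ there. With $y=\log_L(j_i/j)\in[0,\Omega]$, this gives
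\[
\log_LS_{k-1}(j_i) \ = \ \min_{\theta\leq t'\leq p}\{g(t')+t'y\} \ \geq \ \log_LS_{k-1}(j)+ty-\frac{\Omega^2}{4\eps(k-1)}.
\]
Also $S_k(j)\leq L^{\kappa(t)}S_{k-1}(j)$, by using $t$ in the definition of $S_k$. These two inequalities and \eqref{Growth} prove \eqref{Bellman}, and hence \eqref{Claim}.

Finally, $\eta_2+\dots+\eta_k\leq4\eps k+C$, and $S_k(j)\geq L^{-\eps p^2k}\Phi(j,L^k)$. Take $k=k_*$ in \eqref{Claim}, and use \eqref{PhiProp} together with $L^{k_*}\leq r_*/\rho<L^{k_*+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lower}]
By \eqref{KappaProp}, $\Phi(\delta,u)=\delta^\theta$ whenever $\delta u\geq1$. Therefore
\begin{equation}\label{Saturation}
\Rc(N,\sigma) \ = \ \Rc(N,\sigma_N) \ = \sup_{(R,\ell)\text{ admissible}}R^{-q}\ell^pn^{-\theta/2},\qquad\text{for }\sigma\leq\sigma_N=N^{-1/2-1/Q}.
\end{equation}
The left-hand sides of \eqref{LowerEmp} and \eqref{LowerMinimax} are non-increasing in $\sigma$, so we may assume $\sigma\geq\sigma_N$. Fix an admissible pair $(R,\ell)$. It suffices to bound both left-hand sides below by $cN^{-C\eps}F(R,\ell)$.

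\vspace{2mm}

\noindent\textsc{Step I.} \emph{A family of balls and of perturbations.} By (K1), for a small constant $c'$ the set $\{x\in K\cap B(0,R)\colon1+|x|\geq c'R\}$ has $m$-measure comparable to $R^Q$. Let $r=c''\ell$, with $c''$ a sufficiently small constant. This set contains $100r$-separated points $z_1,\ldots,z_{2I}$, with $I\geq1$ and $I\asymp(R/\ell)^Q$. On each $B(z_i,50r)$ we have $1+|x|\asymp R$, and
\[
\mu(B(z_i,r))\asymp n/N,\qquad\mu(B(z_i,10r))\leq1/2.
\]
Let $\mu_{(i)}=\mu(\,\cdot\,|B(z_i,r))$ and $\eta=c\sqrt n/N$. For $\tau\in\{-1,1\}^I$ put
\[
\lambda_\tau \ = \ \mu+\eta\sum_{i=1}^I\tau_i\big(\mu_{(i)}-\mu_{(I+i)}\big).
\]
For small $c$ we have $\mu/2\leq\lambda_\tau\leq2\mu$. If $\tau$ and $\tau'$ differ in one coordinate, the $\chi^2$-divergence between $\lambda_\tau$ and $\lambda_{\tau'}$ is $O(\eta^2N/n)=O(c^2/N)$. Their $N$-fold products are then at total variation distance at most $1/2$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator $\widehat\tau$ has $\max_\tau\E_{\lambda_\tau}[d_H(\widehat\tau,\tau)]\geq I/4$, where $d_H$ is the Hamming distance. Given $\widehat\nu$, let $\widehat\tau$ minimize $\Wc_p(\widehat\nu,\lambda_\tau^\sigma)$. The triangle inequality shows that the minimax risk is at least $2^{-p-2}\Delta I$ as soon as
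\begin{equation}\label{Separation}
\Ws(\lambda_\tau,\lambda_{\tau'})^p \ \geq \ \Delta\,d_H(\tau,\tau')\qquad\text{for all }\tau,\tau'.
\end{equation}

\noindent\textsc{Step II.} \emph{The parametric term.} The distance $\Ws$ dominates the distance between the means. Hence the left-hand side of \eqref{LowerEmp} is at least $cN^{-p/2}$. The same holds in \eqref{LowerMinimax}: use \textsc{Step I} with $R=\ell=1$ and keep only one pair of balls. As $\Rc\leq1$, we may now assume that $N$ is large.

Put $\rho=\sigma N^\eps$. If $c''R<\rho$, then $R$, $1/\ell$ and $\ell/\sigma$ are all $O(N^\eps)$. In that case $F(R,\ell)\lesssim N^{C\eps-p/2}$ and we are done. Otherwise, replace $\ell$ by $\max\{\ell,\rho/c''\}$. The pair remains admissible, and by \eqref{PhiProp} the value of $F$ changes by a factor at most $CN^{C\eps}$. We may thus assume $r\geq\rho$ in \textsc{Step I}.

\vspace{2mm}

\noindent\textsc{Step III.} \emph{From cuts to cost.} Let $\pi$ be a probability measure on $\R^d\times\R^d$ whose marginals are at most $2\mu^\sigma$. Suppose that
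\begin{equation}\label{AllCuts}
\pi(\cut(U)) \ \gtrsim \ \sqrt n/N\qquad\text{for every $U$ surrounding }(z_i,r).
\end{equation}
We claim that
\begin{equation}\label{LocalCost}
\int_{[B(z_i,20r)]}|x-y|^p\,d\pi \ \gtrsim \ N^{-C\eps}\,\frac{F(R,\ell)}{I}.
\end{equation}
The number $\xi_N=\P(|Z|\geq N^\eps)$ decays faster than any power of $N$. Restricting $\pi$ to $K_\rho\times K_\rho$ removes mass at most $4\xi_N$, which preserves \eqref{AllCuts}. For $z\in K\cap B(z_i,20r)$ and $\rho\leq r'\leq r$,
\[
\mu^\sigma(B(z,9r')) \ \leq \ \mu(B(z,10r'))+\xi_N \ \lesssim \ R^{-Q-q}(r')^Q,
\]
because $R\leq N^{1/q}$ and $r'\geq\sigma_N$. So \eqref{Capacity} holds with $(z_*,r_*)=(z_i,r)$ and $w=CR^{-Q-q}$. Since $wr^Q\asymp n/N$, we have $j(z_i,r)\gtrsim n^{-1/2}$. Lemma \ref{L:Multi} and \eqref{PhiProp} give \eqref{LocalCost}.

The balls $B(z_i,20r)$ are disjoint, so the integrals in \eqref{LocalCost} add up to at most twice the cost of $\pi$. To verify \eqref{AllCuts}, we shall use that $\chi(x)=\P(x+\sigma Z\in U)$ satisfies
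\begin{equation}\label{Chi}
\chi\geq1-\xi_N\ \text{ on }K\cap B(z_i,r),\qquad\chi\leq\xi_N\ \text{ outside }B(z_i,10r).
\end{equation}

\noindent\textsc{Step IV.} \emph{The empirical measure.} Choose measurably an optimal coupling $\pi_N$ of $\mu_N^\sigma$ and $\mu^\sigma$ \cite[Corollary 5.22]{Villani}, and let $\pi=\E[\pi_N]$. Both marginals of $\pi$ equal $\mu^\sigma$, and its cost is $\E[\Ws(\mu_N,\mu)^p]$. If $U$ surrounds $(z_i,r)$, then
\[
\pi(\cut(U)) \ \geq \ \E\big|\mu_N^\sigma(U)-\mu^\sigma(U)\big| \ = \ \frac{\E|\Sigma|}N,\qquad\Sigma=\sum_{k=1}^N\big(\chi(X_k)-\E\chi(X_k)\big).
\]
By \eqref{Chi} and \textsc{Step I}, $v:=\E[\Sigma^2]\gtrsim n\geq1$. Since $0\leq\chi\leq1$, we have $\E[\Sigma^4]\leq v+3v^2\lesssim v^2$. H\"older's inequality then gives $\E|\Sigma|\gtrsim\sqrt v\gtrsim\sqrt n$. Thus \eqref{AllCuts} holds for every $i\leq I$, and summing \eqref{LocalCost} proves \eqref{LowerEmp}.

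\vspace{2mm}

\noindent\textsc{Step V.} \emph{Arbitrary estimators.} Let $\pi$ be an optimal coupling of $\lambda_\tau^\sigma$ and $\lambda_{\tau'}^\sigma$, and let $\tau_i\neq\tau_i'$. If $U$ surrounds $(z_i,r)$, then \eqref{Chi} and $I\lesssim N$ give
\[
\pi(\cut(U)) \ \geq \ \Big|\int\chi\,d(\lambda_\tau-\lambda_{\tau'})\Big| \ \geq \ 2\eta(1-2I\xi_N) \ \geq \ \eta.
\]
Summing \eqref{LocalCost} over these indices $i$ proves \eqref{Separation} with $\Delta=cN^{-C\eps}F(R,\ell)/I$. This gives \eqref{LowerMinimax}.
\end{proof}

\section{Explicit exponents and the Wasserstein distance}\label{S:Explicit}

We say that $K$ \emph{has profile $\Lambda$} if $\underline\Lambda=\overline\Lambda=\Lambda$. This is an analogue, at the level of exponents, of Kigami's conductive homogeneity \cite{Kigami}. For such a set, Theorems \ref{T:Upper} and \ref{T:Lower} prove \eqref{Main}. They also show that the smoothed empirical measure attains the minimax rate up to $N^{o(1)}$, since the upper bound is uniform over $\mu/2\leq\lambda\leq2\mu$.

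We first relate the profile to the walk dimensions, by the standard discrete convolution argument.

\begin{Lemma}\label{L:Criterion}
Let $K$ be compact, $t>1$, $s=t/(t-1)$ and $\beta>0$. Let $\mathcal F\subset C(K)$ be a vector lattice containing the constants, with finite Borel measures $(\Gamma_f)_{f\in\mathcal F}$ such that, for $x\in K$ and $0<\ell\leq1$:
\begin{enumerate}[\upshape 1)]
\item $f\mapsto\Gamma_f(U)^{1/s}$ is a seminorm for every Borel set $U$, $\Gamma_{|f|}\leq\Gamma_f$, and $\Gamma_f(U)=0$ if $f$ is constant on a relatively open set $U$;
\item $\int_{B(x,\ell)}|f-f_{B(x,\ell)}|^s\,dm\lesssim\ell^\beta\,\Gamma_f(B(x,A\ell))$ for all $f\in\mathcal F$, with $A\geq1$ fixed;
\item some $\psi\in\mathcal F$ satisfies $\one_{B(x,\ell)}\leq\psi\leq\one_{B(x,2\ell)}$ and $\Gamma_\psi(K)\lesssim\ell^{Q-\beta}$.
\end{enumerate}
Then $\underline\Lambda(t)=\overline\Lambda(t)=(t-1)\beta$.
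\end{Lemma}
\begin{proof}
Let $a=(t-1)\beta$, so that $a/t=\beta/s$. Summing 2) over a cover by balls of radius comparable to $r$ gives $E_s(\psi;r,K)\lesssim r^\beta\Gamma_\psi(K)$. With 3), this is $(C_{t,a})$.

Let $B_i$ be the balls of radius $r/10$ from the proof of Lemma \ref{L:Profile}, and let $\psi_i$ be their cutoffs. The functions $\chi_1=\psi_1$ and $\chi_i=(\psi_i-\max_{l<i}\psi_l)^+$ add up to one. Each involves only boundedly many cutoffs, so $\Gamma_{\chi_i}(K)\lesssim r^{Q-\beta}$. Given a bounded Borel function $f$, put $g=\sum_lf_{B_l}\chi_l$. On $B_i$ we have $g-f_{B_i}=\sum_l(f_{B_l}-f_{B_i})\chi_l$, with boundedly many non-zero terms. Hence
\[
r^\beta\,\Gamma_g(B_i)+\int_{B_i}|f-g|^s\,dm \ \lesssim \ E_s(f;r,B_i).
\]
Sum over the balls $B_i$ that meet $B(x,A\ell)$ and apply 2) to $g$. This gives $(P_{t,a})$.
\end{proof}

\begin{Remark}[Sets that have a profile]\label{R:Examples}
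The exponent $\beta=d_w(s)$ in Lemma \ref{L:Criterion} is the $s$-walk dimension. Compact sets below are rescaled to have diameter less than one.
\begin{itemize}
\item Convex bodies and compact connected smooth submanifolds have $\Lambda(t)=t$: take Lipschitz functions, $\Gamma_f=|\nabla f|^sm$ and $\beta=s$.
\item If $K$ is an arc with a parametrization satisfying $|x(u)-x(v)|\asymp|u-v|^{1/Q}$, such as the von Koch curve, then $\Lambda(t)=Qt$. Indeed, cutoffs that are Lipschitz in the parameter give $(C_{t,Qt})$, and Lemma \ref{L:Profile} applies.
\item Conditions 1)--3) hold for every $s>1$ on the Sierpi\'nski gasket, see \cite{HPS} and \cite[Section 6]{KS}; there $\Lambda(2)=\log_25$. They also hold on the Sierpi\'nski carpet \cite[Theorems 1.2 and 1.5]{MS}. The preprint \cite[Theorem 4.9]{GSC} extends this to all generalized Sierpi\'nski carpets.
\item Let $K$ be compact with profile $\Lambda$. Suppose that $K\subset bK$ for some $b>1$, and that $K$ is a neighborhood of $0$ in $bK$. Then $K_\infty=\bigcup_{k\geq0}b^kK$ has the same profile, because it coincides with $b^kK$ on $B(0,cb^k)$ and our conditions are local and scale invariant. This covers $\R^d$ and the unbounded gasket and carpet.
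\end{itemize}
\end{Remark}

\begin{Theorem}\label{T:Explicit}
Assume \textup{(K1)}, \textup{(K2)} and \eqref{Density}. Suppose that $K$ has profile $\Lambda$, and let $\theta$ be as in \eqref{Theta}.
\begin{enumerate}[\upshape 1)]
\item If $K$ is unbounded and $\sigma\in(0,1]$ is fixed, then $\E[\Ws(\mu_N,\mu)^p]=N^{-\alpha+o(1)}$, with $\alpha$ given by \eqref{Fixed}.
\item If $K$ is compact, $Q\leq2$ and $\sigma=N^{-\gamma}$ with $\gamma\geq0$, then $\E[\Ws(\mu_N,\mu)^p]=N^{-\alpha(\gamma)+o(1)}$, where
\[
\alpha(\gamma) \ = \ \max_{\theta\leq t\leq p}\Big\{\frac t2-\gamma\,\kappa(t)\Big\}.
\]
\end{enumerate}
\end{Theorem}
\begin{Remark}[When smoothing helps]
Letting $\sigma\to0$ and using \eqref{Compare} and \eqref{Saturation}, we find the exponent $\min\{\frac\theta2,\frac pQ,\frac{q-p}q\}$ for $\E[\Wc_p^p(\mu_N,\mu)]$, the last entry being absent for compact $K$. In case 2) this equals $\theta/2$. If $\theta<p$, noise of size $N^{-\gamma}$ therefore improves on the classical exponent exactly when
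\[
\gamma \ < \ \sup_{\theta<t\leq p}\frac{t-\theta}{2\kappa(t)}.
\]
\end{Remark}
\begin{proof}[Proof of Theorem \ref{T:Explicit}]
For 1), write $R=N^x$ and $\ell=N^y$. As $N\to\infty$, the set of admissible $(x,y)$ decreases to the triangle with vertices $(0,0)$, $(\frac1{q+Q},0)$ and $(\frac1q,\frac1q)$. Thus $-\log\Rc/\log N$ converges to the minimum over this triangle of
\[
\max_{1\leq t\leq p}\Big\{qx-\big(p+\widehat\kappa(t)\big)y+\frac t2\big(1+Qy-(Q+q)x\big)\Big\}.
\]
The expression in braces is affine in $(x,y)$, and concave and continuous in $t$. By the minimax theorem, the minimum and the maximum can be exchanged. Evaluation at the three vertices gives \eqref{Fixed}.

For 2), we have $R=1$. The power of $\ell$ in \eqref{Main} is $p+\kappa(t)-tQ/2\geq0$ for every $t$. The supremum is therefore attained at $\ell=1$.
\end{proof}

\noindent We finish with an example in which the intermediate values of $t$ are needed. Let $G_1$ be the union of the segments $[0,\frac25]\times\{0\}$ and $[\frac35,1]\times\{0\}$ with the boundary of the rectangle $[\frac25,\frac35]\times[-\frac15,\frac15]$. It is a graph with ten edges of length $\frac15$ and endpoints $(0,0)$ and $(1,0)$. Obtain $G_{k+1}$ by replacing each edge of $G_k$ with a similar copy of $G_1$. The limit $G$ is a connected self-similar set of dimension $Q=\log_510$. Similar hierarchical networks were proposed as models of percolation clusters in \cite{MG,ARC}, and \cite{ARC} shows that the moments of their currents scale with infinitely many exponents.

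\begin{Corollary}\label{C:Loop}
The sets $\frac12G$ and $G_\infty=\bigcup_{k\geq0}5^kG$ satisfy \textup{(K1)} and \textup{(K2)}, and have the strictly convex profile
\[
\Lambda(t) \ = \ t+\log_5\frac{2^{t+1}+3}5.
\]
\begin{enumerate}[\upshape 1)]
\item On $G_\infty$, for $p=2$, $q\geq11$ and fixed $\sigma$, the exponent $\alpha$ is the unique solution of $5^{\,q+1-(q+2)\alpha}=2\cdot4^\alpha+3$.
\item On $\frac12G$, for $p>\log_57$, we have $1<\theta<p$, and $\alpha(\gamma)$ is strictly convex on the interval $\big[\frac1{2\Lambda'(p)},\frac1{2\Lambda'(\theta)}\big]$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Associate with each edge the square having that edge as a diagonal. The ten squares of $G_1$ have disjoint interiors and lie in the square of $[0,1]\times\{0\}$. They avoid its top and bottom corners, and the inner vertices of $G_1$ lie in its interior. Hence the open set condition holds, which gives (K1). Moreover, the copies used in the replacement meet only at their endpoints, and two cells of level $k$ either share an endpoint or are at distance at least $c5^{-k}$. This gives (K2).

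A unit flow across $G_1$ has intensity $1$ on four edges, and is best split equally between the two paths of three edges. So the minimal sum of $t$-th powers of the intensities is $\varrho=4+6\cdot2^{-t}$ on $G_1$, and $\varrho^k$ on $G_k$. Write $\|\nabla v\|_s$ for the $\ell^s$-norm of the edge differences of a function $v$ on the vertices of $G_k$. By duality, the least value of $\|\nabla v\|_s$ among functions equal to $0$ and $1$ at the endpoints is $\varrho^{-k/t}$, and the minimizer takes values in $[0,1]$. Any vertex is joined to an endpoint through boundedly many cells of each level. As $\varrho>1$, every $v$ therefore satisfies
\[
\max v-\min v \ \lesssim \ \varrho^{k/t}\|\nabla v\|_s.
\]
Let $5^k\asymp\ell/r$. Apply this inequality to local averages of $f$, in the boundedly many cells of size comparable to $\ell$ around $x$. This gives $(P_{t,a})$ with $5^{a/t}=\varrho^{1/t}10^{1/s}$. For $(C_{t,a})$, take cells of size a small multiple of $\ell$. Assign the value $1$ to their endpoints in $B(x,3\ell/2)$ and $0$ to the others, extend by the minimizers, and make the result constant on the smallest cells. This gives the same $a$. Hence $\Lambda(t)=\log_5(10^{t-1}\varrho)$, which is the stated formula. Remark \ref{R:Examples} transfers it to $G_\infty$.

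If $p>\log_57=\Lambda(1+)$, then $\Lambda(\theta)=p$, $1<\theta<p$ and $\widehat\kappa=\kappa$. For $p=2$ we have $\theta<1.63$, so $\theta/2<1-2/q$ when $q\geq11$. The first and third entries of \eqref{Fixed} then cross at some $t=2\alpha\in(\theta,2)$, where $q(1-\alpha)=\Lambda(2\alpha)$. The second entry is inactive, since $\alpha\leq q/(q+2)<q/(q+Q)$. This proves 1). In 2), the maximizer is the solution of $\Lambda'(t)=1/(2\gamma)$. It is strictly decreasing in $\gamma$, so $\alpha'(\gamma)=p-\Lambda(t)$ is strictly increasing.
\end{proof}

\end{document}
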